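# Robust Reinforcement Learning with Ambiguous Exogenous Noise: A Regret Trichotomy and Near-Optimal Inventory Control

Claude

*Autonomous unpublished manuscript*

## Abstract

In many control problems the dynamics are known, and only the law of an exogenous input, such as demand, changes between training and deployment. We study robust reinforcement learning with a total-variation (TV) ball around that law, when the learner interacts only with the training environment and sees only states. For TV balls around the transition kernel, a fail state is known to remove the curse of support shift. We show that this is false for balls around the noise law, and we determine what replaces it.

For every nontrivial finite system, after duplicating its actions and taking the worst case over rewards, the minimax regret over $K$ episodes is $\widetilde\Theta(\sqrt K)$, $\widetilde\Theta(K^{2/3})$ or $\Theta(K)$. Two explicit conditions on the dynamics decide which rate applies. All three rates occur in the inventory model of Lu, Zhong, Zhang and Blanchet, with its original actions and costs. For that model we give a polynomial-time algorithm with matching dependence on $K$ and the radius. With i.i.d. demand it attains $\widetilde{\mathcal O}(\sqrt K)$ regret for all capacities, without a coverage assumption.

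## 1 Introduction

Robust reinforcement learning (RL) seeks a policy that performs well in every environment near the one used for training. Lu et al. (2024) studied this task when data come only from training episodes. They found that a TV ball around the transition kernel can force linear regret, because the worst case reaches states that training never does. They also obtained $\widetilde{\mathcal O}(\sqrt K)$ regret when the minimal value vanishes, as it does when there is a fail state.

Their inventory application begins with a different object, a TV ball around the *demand* law. To apply their theory, they enlarge it to a ball around the transition kernel. This lets the adversary bankrupt a firm however much stock it holds. Under the original ball, enough stock makes bankruptcy impossible, and the adversary must send the firm somewhere else. We therefore ask:

> *If the ambiguity stays on the noise, when is robust RL with interactive data collection possible, and at what rate?*

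Two effects compete. Support shift returns wherever failure is impossible. On the other hand, all states share one noise law, so an unreachable state may be understood from reachable ones. The rate depends on whether the necessary information is free, costly or unavailable.

### 1.1 Contributions

**Hardness despite a fail state.** A policy that is optimal for the enlarged inventory problem can earn only an $\mathcal O(1/(\rho H))$ fraction of the optimal value of the original problem. Here $\rho$ is the radius and $H$ is the horizon. For the original problem we prove regret lower bounds of order $(\rho K)^{2/3}$ and $\rho K$ (Section 3).

**A classification of all systems.** We define local and global observability in terms of the dynamics alone. They characterize square-root and sublinear regret, respectively, and the only rate between $\sqrt K$ and $K$ is $K^{2/3}$ (Theorem 4.2). The tabular models of Lu et al. with and without a fail state fall in the two extreme classes.

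**An efficient algorithm for inventory control.** Table 1 summarizes Theorem 5.2. Each of the terms $\sqrt K$, $(\rho K)^{2/3}$ and $\rho K$ is unavoidable already with four inventory levels.

| Capacities | i.i.d. demand | Period-dependent demand |
|---|---|---|
| $D>I+B$ | $\sqrt K$ | $\sqrt K$ |
| $D\le\min\{Q,I+B\}$ | $\sqrt K$ | $\sqrt K+(\rho K)^{2/3}$ |
| $Q<D\le I+B$ | $\sqrt K$ | $\sqrt K+\rho K$ |

*Table 1. Regret up to logarithms, powers of $H$ and lower-order terms. The maximal demand is $D$, the inventory capacity $I$, the backlog threshold $B$ and the order capacity $Q$. The enlargement is exact in the first row.*

### 1.2 Related Works

**Interactive robust RL.** Lu et al. (2024) and Liu and Xu (2024) rely on fail states or vanishing minimal values. He et al. (2025) instead bound the ratio of worst-case to nominal visitation probabilities. They also observe that, with a fail state, the nominal kernel dominates the worst-case kernel on all other states. Our upper bounds allow their ratio to be infinite.

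**Exogenous noise.** Wan et al. (2024) prove square-root regret for non-robust systems with known dynamics and unobserved noise. The slower rates below are thus caused by robustness. Wang et al. (2024) place the ambiguity on the noise law, and our adversary is their current-action-aware one. Their learner is given noise samples, so it does not need to explore.

**Partial monitoring.** Our classification and terminology are modeled on Bartók et al. (2014). The tradeoff behind the exponent $2/3$ is that of the revealing-action games of Cesa-Bianchi et al. (2006). Those results concern payoffs that are linear in the unknown law, and robust values are not. Moreover, our learner sees every reward it receives.

**Censored demand.** Huh and Rusmevichientong (2009) and Han et al. (2026), among others, obtain square-root regret for non-robust inventory control. Our inventory estimator adapts the interval splitting of Han et al. (2020). We use optimism as in Jaksch et al. (2010) and Azar et al. (2017).

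### 1.3 Notations

We write $\delta_\xi$ for a point mass, $\langle d,f\rangle=\sum_\xi d(\xi)f(\xi)$, and $a\wedge b=\min\{a,b\}$. A tilde on $\mathcal O$ or $\Theta$ suppresses logarithms. Throughout, $\rho\in(0,1)$.

## 2 Preliminaries

### 2.1 Noise-Driven Robust Markov Decision Processes

A *system* has a finite set $\mathcal S$ of $S$ live states, a finite set $\mathcal A$ of $A$ actions, a finite noise set $\Xi$, a horizon $H$, an initial state $s_1\in\mathcal S$, and known maps
$$T_h:\mathcal S\times\mathcal A\times\Xi\to\mathcal S\cup\{s_f\}.$$
The fail state $s_f$ is absorbing and yields no reward. A pair $(s,a)$ is *safe* at step $h$ if no noise value sends it to $s_f$.

The rewards $R_h(s,a,s')\in[0,1]$ are known. We always require $R_h(s,a,s_f)\le R_h(s,a,s')$ at unsafe pairs.

In training, $s_{h+1}=T_h(s_h,a_h,\xi_h)$, where the $\xi_h\sim d_h$ are independent and $d=(d_h)_{h\le H}$ is unknown. In evaluation, an adversary may replace $d_h$, separately at each $(h,s,a)$, by any law within TV distance $\rho$. Define
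$$\sigma_{d_h}(G)=\min_{\mathrm{TV}(\tilde d,d_h)\le\rho}\langle\tilde d,G\rangle,\qquad (G_{h,s,a}V)(\xi)=R_h(s,a,s')+V(s'),\quad s'=T_h(s,a,\xi),$$
with $V(s_f)=0$. The robust values of a Markov policy $\pi$ satisfy (Iyengar, 2005)
$$Q_h^\pi(s,a)=\sigma_{d_h}(G_{h,s,a}V^\pi_{h+1}),\qquad V_h^\pi(s)=\mathbb E_{a\sim\pi_h(\cdot|s)}Q_h^\pi(s,a),\qquad V^\pi_{H+1}=0.$$
Maximizing over actions instead gives the optimal values $Q_h^\star$ and $V_h^\star$.

The next lemma restates the TV duality used by Lu et al. It is proved in Appendix A.

**Lemma 2.1 (Worst-case laws).** *Let $p$ be a law on $\Xi$, let $G:\Xi\to[0,H]$, and let $\xi^\star$ minimize $G$. Then*
$$\sigma_p(G)=\max_{\eta\in[0,H]}\{\langle p,G\wedge\eta\rangle-\rho\eta\}+\rho\min G.\tag{1}$$
*Some worst-case law has the form $p^\circ+\rho\delta_{\xi^\star}$ with $0\le p^\circ\le p$. If $G=G_{h,s,a}V$ with $V\ge0$ and the pair is unsafe, then $\xi^\star$ can be chosen to cause failure.*

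**Example 2.2 (Tabular models).** Let $\Xi$ be the set of maps $\mathcal S\times\mathcal A\to\mathcal S\cup\{s_f\}$, and let $T_h(s,a,\xi)=\xi(s,a)$. By (1), this is the tabular TV model with a fail state. Using only maps into $\mathcal S$ gives the model without one.

**Example 2.3 (Inventory; Lu et al., Section 7).** Let $B,I,Q,D$ be positive integers. At level $x\in\{-B,\dots,I\}$, an order $q\in\{0,\dots,Q\}$ raises the stock to $y=(x+q)\wedge I$. Demand $\xi\in\{0,\dots,D\}$ then leaves $x'=y-\xi$. If $x'<-B$, the system fails with reward zero. Otherwise the reward is
$$1-\frac{c^{\rm order}\mathbf 1\{q>0\}+c^{\rm hold}(x')_++c^{\rm back}(-x')_+}{c_{\max}},\qquad c_{\max}=c^{\rm order}+c^{\rm hold}I+c^{\rm back}(D+B).$$
A pair is safe exactly when $y\ge D-B$. We call demand *i.i.d.* if the $d_h$ are known to be equal, and *seasonal* otherwise. Lu et al. also allow *state-dependent* laws $d_h(\cdot|x,q)$, with the same Bellman equations.

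### 2.2 Interactive Data Collection

In episode $k$, the learner selects a Markov policy $\pi^k$ from past data and runs it in the training environment. It observes states, but not the noise. Its regret is
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big).$$

## 3 A Hardness Result: Support Shift Despite a Fail State

Call the inventory problem *enlarged* if the TV ball is placed around the next-state law, over all levels and $s_f$. The first result shows that the enlarged problem can be a poor substitute for the original. The proofs for this section are in Appendix B.

**Proposition 3.1 (Price of enlargement).** *If $D>I+B$, the original and enlarged robust values coincide. In contrast, there is an instance with i.i.d. demand and $V_1^\star(s_1)\ge4H/7$ in which every optimal policy of the enlarged problem has original robust value at most $1/\rho$.*

In this instance safety stock offers no protection against the enlarged adversary, so the resulting policy holds none. The original problem is also harder to learn, although its minimal value vanishes.

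**Theorem 3.2 (Inventory lower bounds).** *Let $(B,I,D)=(1,2,3)$, $\rho\le1/10$ and $\rho K\ge1$. In each setting below there are fixed costs and a fixed initial level such that every algorithm has the stated expected regret under some demand law. The constants are absolute.*

1. *$\Omega(\sqrt K)$ for i.i.d. demand with $Q=3$, $H=1$.*
2. *$\Omega((\rho K)^{2/3})$ for seasonal demand with $Q=3$, $H=2$.*
3. *$\Omega(\rho K)$ for state-dependent demand with $Q=3$, $H=2$.*
4. *$\Omega(\rho K)$ for seasonal demand with $Q=1$, $H=3$.*

In the second setting, the optimal policy never orders during training, and failures hide the upper tail of demand. The adversary can create a backlog at which the best order depends on that tail. To learn it, the firm must place orders that it knows to be wasteful.

## 4 Observability, Algorithm, and Classification

### 4.1 Local and Global Observability

Playing $(s,a)$ at step $h$ reveals exactly the functions of the noise in the linear space
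$$\mathcal F_h(s,a)=\{f\circ T_h(s,a,\cdot)\ :\ f:\mathcal S\cup\{s_f\}\to\mathbb R\}\subseteq\mathbb R^\Xi.$$
At $s_f$, this space consists of the constants.

Fix a deterministic Markov policy $\pi$ and a noise sequence $\omega\in\Xi^{h-1}$.

- The *nominal run* $s_1,\dots,s_h$ follows $\pi$ and uses $\omega_i$ at step $i$.
- A *shifted run* $\tilde s_1=s_1,\dots,\tilde s_h$ also follows $\pi$. It uses $\omega_i$ when its current pair is unsafe, and may use any noise value when that pair is safe.

Let $\mathcal X_h(\omega)$ be the set of endpoints of the nominal runs of all policies along $\omega$.

**Definition 4.1.** A system is *locally observable* if, for all $h,\pi,\omega$ and all shifted runs,
$$\mathcal F_h(\tilde s_h,\pi_h(\tilde s_h))\subseteq\mathcal F_h(s_h,\pi_h(s_h)).\tag{2}$$
It is *globally observable* if, for all of them,
$$\mathcal F_h(\tilde s_h,\pi_h(\tilde s_h))\subseteq\operatorname{span}\bigcup_{s\in\mathcal X_h(\omega),\,a\in\mathcal A}\mathcal F_h(s,a).\tag{3}$$

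Under (2), each policy gathers the data needed to evaluate itself. Under (3), other policies can gather those data. Both conditions can be decided by finitely many rank computations.

### 4.2 Algorithm Design

Let $N_h^k(s,a)$ count the visits to $(s,a)$ at step $h$ before episode $k$. Set
$$\beta(N)=\sqrt{(S+1)\log(2SAHK)/\max\{N,1\}}.$$

**Algorithm 1.** Play uniformly random actions for $n_0$ episodes. In each later episode $k$:

1. Collect all $d'$ whose next-state law at every visited $(h,s,a)$ is within TV distance $\beta(N_h^k(s,a))$ of the empirical one.
2. Maximize the robust value jointly over these $d'$ and deterministic policies, and play the maximizing policy. If no such $d'$ exists, play any policy.

### 4.3 Theoretical Guarantees

Call a system *nontrivial* if $T_h(s,a,\cdot)$ is nonconstant for some $h$, $\omega$, live $s\in\mathcal X_h(\omega)$ and $a$. A trivial system requires no learning.

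A lower bound also needs a decision to make, since a system with one action has zero regret. We therefore suppose that each action has a *twin*: a distinct action with the same dynamics, whose reward may differ. Duplicating actions achieves this and affects neither (2) nor (3).

**Theorem 4.2 (Trichotomy).** *Fix $\rho\in(0,1)$ and a nontrivial system with twins. Then*
$$\sup_R\ \inf_{\mathcal{ALG}}\ \sup_d\ \mathbb E[\mathrm{Regret}(K)]=\begin{cases}\widetilde\Theta(\sqrt K)&\text{if it is locally observable,}\\ \widetilde\Theta(K^{2/3})&\text{if it is globally but not locally observable,}\\ \Theta(K)&\text{otherwise.}\end{cases}$$
*The constants depend on the system and on $\rho$. Each lower bound uses one reward function, independent of $K$.*

*The upper bounds do not need twins. Under (2), Algorithm 1 with $n_0=0$ has expected regret $\widetilde{\mathcal O}(H^2S\sqrt{AK})$, with an absolute constant. Under (3), it attains $\widetilde{\mathcal O}(K^{2/3})$ with $n_0=\lceil K^{2/3}\rceil$.*

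**Corollary 4.3 (Sample complexity).** *In a globally observable system, $\widetilde{\mathcal O}(\varepsilon^{-2})$ episodes suffice for expected suboptimality $\varepsilon$. In any other system with twins, there is a reward function for which no number of episodes suffices once $\varepsilon$ is small.*

Both results are proved in Appendix C. In the middle class, online-to-batch conversion of the optimal regret bound gives only $\varepsilon^{-3}$. Finding a good robust policy is therefore easier there than minimizing regret.

Example 2.2 illustrates the extreme classes. With a fail state no pair is safe, so shifted and nominal runs coincide and (2) holds. Without one, suppose $S,H\ge2$ and let $\omega_1$ send every pair to $s_1$. A shifted run can then move to another state, whose transitions depend on other coordinates of the noise. Hence (3) fails.

## 5 Application: Inventory Control with Demand-Level Ambiguity

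### 5.1 The Three Classes

**Proposition 5.1.** *Consider Example 2.3 with $D\ge2$ and $H\ge3$.*

1. *If $D>I+B$, the system is locally observable.*
2. *If $D\le\min\{Q,I+B\}$, it is globally observable. It is not locally observable from $x_1=-B$.*
3. *If $Q<D\le I+B$, it is not globally observable from $x_1=D-B-Q$.*

*Proof.* At a safe pair the next level determines the demand, so $\mathcal F_h=\mathbb R^\Xi$. In case 1 there is no safe pair.

In case 2, ordering $Q$ is always safe, which gives (3). Now order $D$ and then nothing, and take $\omega_1=D$. The nominal run reaches $-B$, where $\dim\mathcal F_2=2<D+1$. A shifted run reaches the safe level $D-B$, so (2) fails.

In case 3, the sequence $\omega=(D,D)$ makes every nominal run fail. A shifted run can order $Q$, meet zero demand twice, and play a safe pair at step 3. ∎

### 5.2 An Efficient Algorithm

For a pair $z=(x,q)$, let $u(z)=(y+B)\wedge D$ be the largest demand it survives. Playing $z$ *tests* each $j\le u(z)$, in the sense that it reveals whether the demand equals $j$. With i.i.d. demand, all periods share one pool of tests. With seasonal demand, each period has its own pool.

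Let $N_h^k(j)$ count the tests of $j$ in the pool of period $h$ before episode $k$. We often drop $h$ and $k$. Let $n(j)$ be the largest power of two not exceeding $N(j)$. Let $\hat d(j)$ be the frequency of demand $j$ in its first $n(j)$ tests, or zero if $N(j)=0$. The vector $\hat d$ need not sum to one, so we define $\sigma_{\hat d}$ by (1).

Since $N$ is nonincreasing, $\{0,\dots,u(z)\}$ splits into maximal intervals $J$ on which $n$ has a constant value $n_J$. With $\iota=\log(4K^2H^3SA(D+1)^3)$, define
$$\mathrm{bonus}(z)=H\sum_J\Big(2\sqrt{\hat d(J)\iota/n_J}+4\iota/n_J\Big).$$
Set the bonus to $\infty$ if $N(u(z))=0$.

**Algorithm 2.** Order $Q$ in every period of the first $n_0$ episodes. In each later episode, set $\overline V_{H+1}=0$, compute
$$\overline Q_h(z)=(H-h+1)\wedge\big(\sigma_{\hat d}(G_{h,z}\overline V_{h+1})+\mathrm{bonus}(z)\big),\qquad\overline V_h(x)=\max_q\overline Q_h(x,q)$$
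for $h=H,\dots,1$, and act greedily.

The maximum in (1) is attained at $0$, at $H$ or at a value of $G$. The algorithm thus runs in time polynomial in $B,I,Q,D,H,K$.

**Theorem 5.2.** *Algorithm 2 has the following expected regret, with absolute constants. Take $n_0=0$ except in part 2.*

1. *For i.i.d. demand and any capacities, or seasonal demand with $D>I+B$:*
$$\widetilde{\mathcal O}\big(H^2\sqrt K+H^3D\big).$$
2. *For seasonal demand with $D\le\min\{Q,I+B\}$, using $n_0=\lceil(\rho H^2K)^{2/3}\rceil$:*
$$\widetilde{\mathcal O}\big(H^2\sqrt K+H^{7/3}(\rho K)^{2/3}+H^3D^2\big).$$
3. *For seasonal demand and any capacities:*
$$\widetilde{\mathcal O}\big(H^2\sqrt K+H^3D\big)+3\rho H^2K.$$

The proof is in Appendix D. The i.i.d. bound has a simple explanation. The adversary needs to move mass to a live state only at a safe pair, and a safe pair reveals the demand exactly. Each exposure to support shift therefore comes with an uncensored sample. With seasonal demand, that sample belongs to the wrong period.

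## 6 Conclusions and Discussions

With ambiguity on the noise, support shift slows learning exactly when a shifted run needs information that the nominal run does not supply. The regret is of order $K^{2/3}$ if other policies can supply that information, and linear if they cannot.

Our results have three limitations. The classification takes the worst case over rewards, so a particular reward function may be easier. We have not optimized the dependence on $H$, which is exponential in the general $K^{2/3}$ bound and in the constants of the general lower bounds. Finally, we treat i.i.d. noise and computational efficiency only for the inventory model.

## Appendix A: Proofs for Basic Properties

### A.1 Proof of Lemma 2.1

A law $\tilde p$ is within distance $\rho$ of $p$ exactly when $\tilde p\wedge p$ has mass at least $1-\rho$. Equivalently, $\tilde p=p^\circ+\rho\nu$, where $0\le p^\circ\le p$ has mass $1-\rho$ and $\nu$ is a law. The best choice of $\nu$ is $\delta_{\xi^\star}$. For every $\eta$,
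$$\langle p^\circ,G\rangle\ge\langle p^\circ,G\wedge\eta\rangle\ge\langle p,G\wedge\eta\rangle-\rho\eta.$$
Equality holds when $p^\circ$ keeps the lowest values of $G$ and $\eta$ is the largest value kept. This proves (1). At an unsafe pair, failure minimizes both the reward and the continuation value, which gives the last claim. ∎

### A.2 Two Tools for Lower Bounds

Write $\mathrm{Sub}(\mu)=V_1^\star(s_1)-V_1^\mu(s_1)$ and $\mathrm{gap}_h(s,a)=V_h^\star(s)-Q_h^\star(s,a)$. The first tool is a variant of the performance difference inequality of Lu et al.

**Lemma A.1.** *At each $(h,s,a)$, fix a worst-case law for $G_{h,s,a}V^\star_{h+1}$. Under these laws and any Markov policy $\mu$, we have $\mathrm{Sub}(\mu)\ge\mathbb E\sum_h\mathrm{gap}_h(s_h,a_h)$.*

*Proof.* The fixed law is feasible when evaluating $\mu$. So $Q_h^\star(s,a)-Q_h^\mu(s,a)$ is at least the expectation of $V^\star_{h+1}-V^\mu_{h+1}$ under that law. Add the gap, average over $\mu_h$, and iterate. ∎

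**Lemma A.2.** *Consider two instances $\theta=\pm1$ that differ only in their noise laws. Suppose each Markov policy $\mu$ has numbers $\alpha(\mu),p_\pm(\mu)\in[0,1]$ with $p_+(\mu)+p_-(\mu)\le1$ and*
$$\mathrm{Sub}_\theta(\mu)\ge c\,\alpha(\mu)+\Delta\,(1-p_\theta(\mu)),$$
*where $c,\Delta\ge0$. Let $\mathrm{kl}(\mu)$ be the KL divergence from the $+$ law to the $-$ law of one episode under $\mu$. For every algorithm, the larger of the two expected regrets is at least:*

1. *$\Delta K/4$, if $\mathrm{kl}(\mu)\le1/(2K)$ for all $\mu$;*
2. *$\min\{\Delta K/4,\ c/(2\kappa)\}$, if $\mathrm{kl}(\mu)\le\kappa\,\alpha(\mu)$ for all $\mu$.*

*Proof.* The divergence between the two laws of the history is $\mathbb E_+\sum_k\mathrm{kl}(\pi^k)$. If it is at most $1/2$, Pinsker's inequality gives $\mathbb E_+p_+(\pi^k)\le\mathbb E_-p_+(\pi^k)+1/2$. The two regrets then sum to at least $\Delta K/2$. In part 2, a larger divergence forces $\mathbb E_+\sum_k\alpha(\pi^k)>1/(2\kappa)$. ∎

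## Appendix B: Proofs for Hardness Results

### B.1 Proof of Proposition 3.1

If $D>I+B$, then $\min G=0$ at every pair in both problems. Formula (1) gives the same recursion for both.

Now take $(B,I,Q,D)=(1,2,3,3)$, all three cost coefficients equal to one, $x_1=0$, and zero nominal demand. Then $c_{\max}=7$. Always ordering 3 is safe and earns at least $4/7$ per period.

The enlarged value of any policy is $\mathbb E\sum_h(1-\rho)^hR_h$, computed along the zero-demand path. It is maximal only if the policy never orders on that path. Against such a policy, the original adversary can put mass $\rho$ on demand 3 in each period. The value is then at most $\sum_{h\ge1}(1-\rho)^h<1/\rho$. ∎

### B.2 Proof of Theorem 3.2

**Parts 1–3.** Take $(c^{\rm order},c^{\rm hold},c^{\rm back})=(6,1,1)$, and multiply rewards and values by $c_{\max}=12$. For $0<\varepsilon\le1/40$, let the demand law of the last period be
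$$d^\theta=\Big(0,\ \ \tfrac35+2\rho,\ \ \tfrac7{20}-2\rho-\theta\varepsilon,\ \ \tfrac1{20}+\theta\varepsilon\Big).$$
The last two entries are at least $1/8\ge\rho$ and $1/40$. Bounding KL by $\chi^2$ gives $\mathrm{KL}(d^+\|d^-)\le192\varepsilon^2$.

At level $-1$ in the last period, Lemma 2.1 gives the following values.

| Order | Rewards for demands $0,1,2,3$ | Robust value |
|---|---|---|
| 0 | $11,0,0,0$ | $0$ |
| 1 | $6,5,0,0$ | $3+5\rho$ |
| 2 | $5,6,5,0$ | $5.35-4\rho-5\theta\varepsilon$ |
| 3 | $4,5,6,5$ | $5.35-4\rho-\theta\varepsilon$ |

The best order is 3 if $\theta=1$ and 2 if $\theta=-1$. Its value is below $5.5$, and every other order loses at least $4\varepsilon$. Let $p_\theta(\mu)$ be the probability that $\mu$ chooses the best order there. Part 1 follows from Lemma A.2(1) with $x_1=-1$ and $\varepsilon=1/(40\sqrt K)$.

For part 2, take $x_1=2$ and $d_1=\delta_2$. At each level $x\ge0$ in period 2, not ordering is worth at least $11(3/5+\rho)\ge6.6$. Ordering is worth at most 6.

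In period 1 the stock is 2 whatever is ordered. Apart from a common ordering cost, $G V_2^\star$ is at least $16.6$ at demands $0,1,2$ and below $16.5$ at demand 3. So $(1-\rho)\delta_2+\rho\delta_3$ is a worst-case law.

Let $\alpha(\mu)$ be the probability of ordering at level 0 in period 2. In the original units, Lemma A.1 gives
$$\mathrm{Sub}_\theta(\mu)\ge\tfrac1{24}\alpha(\mu)+\tfrac{\rho\varepsilon}{3}(1-p_\theta(\mu)).$$
Training always reaches $x_2=0$. Without an order there, demands 2 and 3 both cause failure, so $\mathrm{kl}(\mu)\le192\varepsilon^2\alpha(\mu)$. Apply Lemma A.2(2) with $\varepsilon=(\rho K)^{-1/3}/40$.

For part 3, use $d^\theta$ in period 2 only at level $-1$, and use its $\varepsilon=0$ version at the other levels. The same suboptimality bound holds, and now $\mathrm{kl}\equiv0$. Take $\varepsilon=1/40$.

**Part 4.** Take costs $(2,12,1)$ and $x_1=2$, and multiply rewards and values by $c_{\max}=30$. Ending a period at level $2,1,0,-1$ earns $6,18,30,29$, less 2 if an order was placed.

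The two instances have deterministic demands $(3,1,2)$ and $(3,1,3)$. In training, $x_2=-1$ and $x_3\in\{-1,s_f\}$. Either final demand then causes failure, so $\mathrm{kl}\equiv0$.

Consider level 1 in period 3.

- With final demand 2, orders 0 and 1 are worth $29(1-\rho)$ and $28(1-\rho)+4\rho$.
- With final demand 3, they are worth $0$ and $27(1-\rho)+4\rho$.

Thus the best orders differ, the wrong one loses at least $1/2$, and $V_3^\star(1)\le29(1-\rho)$. In period 2 we have
$$V_2^\star(2)\le18+29(1-\rho),\quad V_2^\star(1)\ge V_2^\star(2)-2,\quad V_2^\star(0)\ge29(1-\rho),\quad V_2^\star(-1)\ge27(1-\rho).$$
The first bound uses the nominal law. The other three use the orders $1,0,1$, respectively.

It follows that demand 0 minimizes $GV_2^\star$ in period 1. Under the worst-case laws, every policy therefore reaches $x_3=1$ with probability at least $\rho(1-\rho)$. Apply Lemmas A.1 and A.2(1) with $\Delta=\rho(1-\rho)/60$. ∎

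## Appendix C: Proofs for the Classification

### C.1 A Robust Simulation Lemma

For two sequences of laws $d,d'$, let $\mathrm{err}_h(s,a)$ be the TV distance between their next-state laws. Equivalently,
$$\mathrm{err}_h(s,a)=\max\{\langle d_h'-d_h,f\rangle:f\in\mathcal F_h(s,a),\ 0\le f\le1\}.\tag{4}$$

**Lemma C.1.** *Let $V$ and $V'$ be the robust values of a deterministic policy $\pi$ under $d$ and $d'$. Then*
$$V_1'(s_1)-V_1(s_1)\le H\sum_{h=1}^H\mathbb E_{\omega\sim d_1\otimes\cdots\otimes d_{h-1}}\Big[\max\ \mathrm{err}_h(\tilde s_h,\pi_h(\tilde s_h))\Big],$$
*where the maximum is over the shifted runs of $\pi$ along $\omega$.*

*Proof.* For $a=\pi_h(s)$, let $\tilde d=d^\circ+\rho\delta_{\xi^\star}$ be the worst-case law for $GV_{h+1}$ from Lemma 2.1. Choose $\xi^\star$ to cause failure if the pair is unsafe.

By (1) and (4), $\sigma_{d_h'}(GV'_{h+1})\le\sigma_{d_h}(GV'_{h+1})+H\,\mathrm{err}_h(s,a)$. Since $\tilde d$ lies in the ball around $d_h$,
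$$V_h'(s)-V_h(s)\le H\,\mathrm{err}_h(s,a)+\big\langle\tilde d,(V'_{h+1}-V_{h+1})\circ T_h(s,a,\cdot)\big\rangle.$$
Unroll this inequality along the chain driven by the laws $\tilde d$.

This chain can be generated as follows. Draw independent $\omega_i\sim d_i$. At step $i$, keep $\omega_i$ with probability $d^\circ(\omega_i)/d_i(\omega_i)$, and otherwise use $\xi^\star$. A replacement at an unsafe pair causes failure, after which $\mathrm{err}=0$. While the chain is live, it is therefore a shifted run along $\omega$. ∎

### C.2 Upper Bounds

After $N$ visits, Hoeffding's inequality and a union bound over subsets show that the empirical next-state law has TV error above $t$ with probability at most $2^{S+1}e^{-2Nt^2}$. So $d$ lies in all the confidence sets with probability at least $1-1/K$. The opposite event adds at most $H$ to the expected regret.

On the good event, let $d'$ be the optimistic model of episode $k$. Then $\mathrm{Sub}(\pi^k)$ is at most the left side of Lemma C.1, and $\mathrm{err}_h(s,a)\le2\beta(N_h^k(s,a))$ at every live pair.

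**Local observability.** By (2) and (4), the maximum in Lemma C.1 is at most the error at the pair of the nominal run. That run has the law of the training trajectory. Using $\sum_{i<m}\max\{i,1\}^{-1/2}\le3\sqrt m$ and Cauchy–Schwarz,
$$\mathbb E[\mathrm{Regret}(K)]\le H+2H\,\mathbb E\sum_{k,h:\ s_h^k\ne s_f}\beta\big(N_h^k(s_h^k,a_h^k)\big)=\widetilde{\mathcal O}(H^2S\sqrt{AK}).$$

**Global observability.** The maximum in (4) is attained at an indicator function. By (3), each indicator arising at a shifted pair is a sum of functions from the spaces $\mathcal F_h(s,a)$ with $s\in\mathcal X_h(\omega)$. There are finitely many such cases. Hence there is a constant $\Lambda$, depending only on the system, such that
$$\mathrm{err}_h(\tilde s_h,\pi_h(\tilde s_h))\le\Lambda\sum_{s\in\mathcal X_h(\omega),\,a}\mathrm{err}_h(s,a).$$

Given $\omega$, the uniform policy plays each pair in this sum with probability at least $A^{-H}$. Let $\nu_h(s,a)$ be its unconditional visitation probability. For $k>n_0$,
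$$\mathrm{Sub}(\pi^k)\le2H\Lambda A^H\sum_{h}\sum_{s\in\mathcal S,\,a}\nu_h(s,a)\,\beta\big(N_h^{n_0+1}(s,a)\big).$$
If $N$ is binomial with parameters $(n_0,\nu)$, then $\mathbb E[1/(N+1)]\le1/(n_0\nu)$. Therefore $\mathbb E\max\{N,1\}^{-1/2}\le\sqrt{2/(n_0\nu)}$, and the right side above has expectation $\widetilde{\mathcal O}(n_0^{-1/2})$.

The expected regret is thus $Hn_0+\widetilde{\mathcal O}(K/\sqrt{n_0})$, which gives the $K^{2/3}$ bound. Taking $K=n_0+1$ and returning $\pi^K$ proves the first claim of Corollary 4.3. For the third class, the bound $HK$ is immediate.

### C.3 Lower Bounds

**Step 1: a hidden direction.** We choose $h,\pi,\omega$, a shifted run, and a vector $v\in\mathbb R^\Xi$. The vector sums to zero and is not orthogonal to $\mathcal F_h(\tilde s_h,\pi_h(\tilde s_h))$.

- (a) In any nontrivial system, use a nominal run that ends at a pair with nonconstant dynamics.
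- (b) If (2) fails, use a violation and take $v$ orthogonal to the right side of (2).
- (c) If (3) fails, use a violation and take $v$ orthogonal to the right side of (3).

In (b) and (c), $v$ sums to zero because the right sides contain the constants. In all cases $\tilde s_h$ is live.

At least two fibers of $T_h(\tilde s_h,\pi_h(\tilde s_h),\cdot)$ have nonzero $v$-mass. So one such fiber $C\subsetneq\Xi$ leads to a live state $s^\circ$. Rescale $v$ so that $v(C)=1$, and fix a law $d^0$ with full support and $d^0(C)=(1+\rho)/2$. Define
$$d_i=\delta_{\omega_i}\quad(i<h),\qquad d_h=d^0+\theta\varepsilon v,$$
and use common laws after step $h$.

Fix a positive $\varepsilon_0\le\min\{1/3,(1-\rho)/2\}$ with $\varepsilon_0|v|\le d^0/2$. For $\varepsilon\le\varepsilon_0$, the KL divergence between the two versions of $d_h$ is at most $C_0\varepsilon^2$, where $C_0=8\sum_\xi v(\xi)^2/d^0(\xi)$.

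**Step 2: the rewards.** Fix a twin for each action. At a live $(i,s)$, call $\pi_i(s)$ and its twin *compliant*. Let $\lambda_i=4^{-i}$. Noncompliant actions earn zero, as do all actions after step $h$. Compliant actions are paid as follows.

- At a step $i<h$ they earn $2\lambda_i$. The one exception is that, if $(\tilde s_i,\pi_i(\tilde s_i))$ is safe, the transition from $\tilde s_i$ to $\tilde s_{i+1}$ earns $\lambda_i$.
- At step $h$ they earn $\lambda_h$. At $\tilde s_h$, the action $\pi_h(\tilde s_h)$ earns an extra $\lambda_h\mathbf 1\{s'=s^\circ\}$, and its twin earns an extra $\lambda_h(1-\rho)/2$.

These rewards meet the requirement of Section 2.1 and do not depend on $\varepsilon$.

**Step 3: gaps and worst-case laws.** The total reward after step $i$ is at most $\sum_{l>i}2\lambda_l=2\lambda_i/3$. So a noncompliant action at a step $i\le h$ has gap at least $\lambda_i/3$.

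For the same reason, at a safe compliant pair of the shifted run with $i<h$, moving to $\tilde s_{i+1}$ is the worst outcome. By Lemma 2.1, the worst-case laws for $V^\star$ then have two properties under compliant actions:

- They follow each step of the nominal run with probability at least $1-\rho$.
- They follow each step of the shifted run with probability at least $\rho\wedge(1-\rho)$.

At $(h,\tilde s_h)$, the extra reward of $\pi_h(\tilde s_h)$ has robust value
$$\lambda_h(d_h(C)-\rho)=\lambda_h\big(\tfrac{1-\rho}2+\theta\varepsilon\big).$$
The better compliant action therefore depends on $\theta$, and every other action has gap at least $\lambda_h\varepsilon$.

**Step 4: testing.** Let $\alpha(\mu)$ be the probability that $\mu$ takes a noncompliant action at a live state by step $h$ in training. Define
$$p_\theta(\mu)=\mu_h(\text{better action}\mid\tilde s_h)\prod_{i<h}\mu_i(\text{compliant}\mid\tilde s_i),$$
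so that $p_+(\mu)+p_-(\mu)\le1$. Set $\gamma=(\rho\wedge(1-\rho))^H$.

Apply Lemma A.1 twice. Counting the first mistake along the nominal run gives $\mathrm{Sub}_\theta(\mu)\ge\gamma\lambda_h\alpha(\mu)/3$. Counting the first mistake along the shifted run gives $\mathrm{Sub}_\theta(\mu)\ge\gamma\lambda_h\varepsilon(1-p_\theta(\mu))$. Averaging shows that Lemma A.2 applies with $c=\gamma\lambda_h/6$ and $\Delta=\gamma\lambda_h\varepsilon/2$.

Only the transition at step $h$ can carry information about $\theta$. It carries none when $v$ is orthogonal to the space $\mathcal F_h$ of the pair played.

- In case (a), $\mathrm{kl}(\mu)\le C_0\varepsilon^2$. A small multiple of $K^{-1/2}$ for $\varepsilon$ gives $\Omega(\sqrt K)$.
- In case (b), $\mathrm{kl}(\mu)\le C_0\varepsilon^2\alpha(\mu)$. Taking $\varepsilon=\varepsilon_0K^{-1/3}$ gives $\Omega(K^{2/3})$.
- In case (c), $\mathrm{kl}\equiv0$. Taking $\varepsilon=\varepsilon_0$ gives $\Omega(K)$.

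In case (c), any output policy also has expected suboptimality at least $\Delta/2$ in one of the two instances. This completes the proofs of Theorem 4.2 and Corollary 4.3. ∎

## Appendix D: Proof of Theorem 5.2

Here $\lesssim$ hides absolute constants. We use the following form of the inequality of Freedman (1975). If a martingale starts at zero, has increments bounded by one, and has total conditional variance at most $v$, then its absolute value ever exceeds $\sqrt{2v\iota}+\iota$ with probability at most $2e^{-\iota}$.

**Step 1: concentration.** Fix a pool with law $d$, an interval $J$, a power of two $n\le KH$, and a function $g:\Xi\to[0,1]$. To the $t$-th play in the pool, assign the increment
$$\sum_{j\in J}g(j)\,\mathbf 1\{\text{play }t\text{ is among the first }n\text{ tests of }j\}\,\big(\mathbf 1\{\xi_t=j\}-d(j)\big).$$
These are martingale differences bounded by one, with total conditional variance at most $n\,d(J)$. So, with probability at least $1-2e^{-\iota}$, whenever $n(\cdot)\equiv n$ on $J$,
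$$\Big|\sum_{j\in J}g(j)(\hat d(j)-d(j))\Big|\le\sqrt{2d(J)\iota/n}+\iota/n.\tag{5}$$

We need this for $g\equiv1$ and for $g=(G_{h,z}V^\star_{h+1}\wedge\eta)/H$, where $\eta$ is a value of $G_{h,z}V^\star_{h+1}$. There are at most $2KH^3SA(D+1)^3$ choices in total. Hence (5) holds for all of them with probability at least $1-1/K$. We work on this event, since its complement costs at most $H$ in expectation.

Taking $g\equiv1$ gives $d(J)\le2\hat d(J)+4\iota/n$ and $\hat d(J)\le2d(J)+2\iota/n$. The bonus involves at most $1+\log_2(KH)\le\iota$ intervals, and $n(j)\ge N(j)/2$. So whenever $N(u(z))>0$,
$$\max_\eta\big|\langle\hat d-d,\,G_{h,z}V^\star_{h+1}\wedge\eta\rangle\big|\le\mathrm{bonus}(z)\lesssim H\iota\Bigg(\sqrt{\sum_{j\le u(z)}\frac{d(j)}{N(j)}}+\sum_{j\le u(z)}\frac1{N(j)}\Bigg).\tag{6}$$
Here we used that $G$ vanishes above $u(z)$. We also used that the inner product is piecewise linear in $\eta$, with breakpoints at the values of $G$. Applying (5) to singletons gives
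$$\hat d(j)-d(j)\le d(j)/H+3H\iota/N(j).\tag{7}$$

**Step 2: optimism and a one-step bound.** Fix an episode $k>n_0$. Since $\hat d\ge0$, the operator $\sigma_{\hat d}$ is monotone. By (1), (6) and backward induction, $\overline V_h\ge V_h^\star$.

Let $W_h=\overline V_h-V_h^{\pi^k}\in[0,H]$ and $\widetilde N=N+H$. For a large absolute constant $C$, define
$$w_h^k(z)=C\iota\Bigg(H\sqrt{\sum_{j\le u(z)}\frac{d_h(j)}{\widetilde N_h^k(j)}}+H^2\sum_{j\le u(z)}\frac1{\widetilde N_h^k(j)}\Bigg).$$
Write $P_hW(z)$ for the nominal expectation of $W$ at the next state. We claim that, for $z=(x,\pi_h^k(x))$,
$$W_h(x)\le w_h^k(z)+\tfrac1HP_hW_{h+1}(z)+\big[\sigma_{d_h}(G\overline V_{h+1})-\sigma_{d_h}(GV^{\pi^k}_{h+1})\big].\tag{8}$$

If $N(u(z))\le H$, then $w_h^k(z)\ge H$ and the other terms are nonnegative, so (8) holds.

Otherwise $N(j)\ge\widetilde N(j)/2$ for all $j\le u(z)$. For each $\eta$, the difference $G\overline V_{h+1}\wedge\eta-GV^\star_{h+1}\wedge\eta$ lies in $[0,W_{h+1}(y-j)]$ at $j\le u(z)$ and vanishes elsewhere. By (1), (6) and (7),
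$$\sigma_{\hat d}(G\overline V_{h+1})-\sigma_{d_h}(G\overline V_{h+1})\le\mathrm{bonus}(z)+\tfrac1HP_hW_{h+1}(z)+3H^2\iota\sum_{j\le u(z)}\frac1{N(j)}.$$
Together with the definition of $\overline Q_h$ and (6), this proves (8).

**Step 3: isolating support shift.** The bracket in (8) is at most $\|W_{h+1}\|_\infty$. Let $M_k=\min_h\widetilde N_h^k(D)$, which is the smallest of all the counts $\widetilde N_h^k(j)$. Since $(1+1/H)^H\le3$, iterating (8) gives, for an absolute constant $C'$,
$$\max_h\|W_h\|_\infty\le\epsilon_k:=H\wedge C'\iota\Big(\frac{H^2}{\sqrt{M_k}}+\frac{H^3D}{M_k}\Big).\tag{9}$$

Now use the worst-case law for $GV^{\pi^k}_{h+1}$ from Lemma 2.1. It shows that the bracket is also at most
$$P_hW_{h+1}(z)+\rho\,\epsilon_k\,\mathbf 1\{z\text{ is safe}\}.$$
Let $m_k$ be the expected number of safe pairs that $\pi^k$ plays in training. We unroll (8) if $\rho m_k\le1$, and use (9) directly otherwise. In both cases,
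$$\mathrm{Sub}(\pi^k)\le3\,\mathbb E_{\pi^k}\sum_hw_h^k(z_h)+3\,(1\wedge\rho m_k)\,\epsilon_k.\tag{10}$$
The sum runs over the periods in which the system is live.

**Step 4: the nominal term.** Each count $\widetilde N$ starts at $H$ and grows by at most $H$ per episode. Since $t\le\log_2(1+t)$ on $[0,1]$, every pool and every $j$ satisfy
$$\sum_k\frac{\widetilde N^{k+1}(j)-\widetilde N^k(j)}{\widetilde N^k(j)}\le\log_2(1+K).\tag{11}$$
There are at most $H$ pools. By Cauchy–Schwarz and (11), on every sample path,
$$\sum_{k,h}w_h^k(z_h^k)=\widetilde{\mathcal O}(H^2\sqrt K+H^3D).$$
This bounds the expected sum of the first terms in (10).

**Step 5: the support-shift term.** It remains to bound $\mathbb E\sum_{k>n_0}(1\wedge\rho m_k)\epsilon_k$.

*Part 1.* If $D>I+B$, no pair is safe and $m_k=0$. For i.i.d. demand there is one pool, and $M_{k+1}-M_k$ is the number of safe pairs played in episode $k$. So (11) gives $\mathbb E\sum_km_k/M_k\le\log_2(1+K)$. The factor $1\wedge\rho m_k$ is at most both $\sqrt{m_k}$ and $m_k$. By Cauchy–Schwarz, the sum is $\widetilde{\mathcal O}(H^2\sqrt K+H^3D)$.

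*Part 2.* Ordering $Q$ is always safe, so $M_k\ge n_0$ for $k>n_0$. We have $m_k\le H$ and $\rho H^2K\le n_0^{3/2}$. The sum is therefore at most
$$C'\iota\,\rho HK\Big(\frac{H^2}{\sqrt{n_0}}+\frac{H^3D}{n_0}\Big)\le C'\iota\big(Hn_0+H^2D\sqrt{n_0}\big)\lesssim\iota\,(Hn_0+H^3D^2).$$
The first $n_0$ episodes cost at most $Hn_0$, which also covers the case $n_0\ge K$. Substituting $n_0$ gives the stated bound.

*Part 3.* Use $m_k\le H$ and $\epsilon_k\le H$. ∎
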